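# Minimizing Bisubmodular Functions on Signed Posets with Few Orthant Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando, Fujishige and Nemoto reduced the minimum-weight ideal problem for a signed poset to a single problem on an ordinary poset. A general bisubmodular function on the ideals gives one ordinary submodular problem for each orthant. We ask how many of these problems, chosen adaptively, must be solved to find its minimum. For every signed poset we show that the answer lies between $\lambda+1$ and a polynomial in $\lambda$, where $\lambda$ is the Littlestone dimension of the family of spanning ideals. If there are $n$ vertices and the independence number is $d\ge1$, then $O(d^4\log^2(n+1))$ orthants suffice, and $d+1$ orthants certify the optimum. For each fixed $d\ge 1$ the answer is $\Theta(\lambda)$, which is $\Theta(\log n)$ in the worst case. The bounds count orthants only. The remaining computation in the $O(\log n)$ bound is polynomial for fixed $d$.

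**Key words**: Signed posets, Ideals, Bisubmodular functions, Query complexity, Centerpoints
**AMS subject classifications**: 90C27; 06A07, 52A35, 68Q25
**Abbreviated title**: Orthant queries for signed posets

## 1. Introduction

Signed posets are due to V. Reiner [15]. Let $V$ be a set of $n\ge1$ vertices and let $A$ be a set of arcs. Each arc $a$ has a nonzero *boundary* $\partial a=\pm u\pm v\in\mathbf R^V$ with $u,v\in V$, and it is a *selfloop* if $\partial a=\pm2v$. The triple $\mathcal P=(V,A;\partial)$ is a *signed poset* if the following hold.

(i) The negative of a boundary is never a boundary.
(ii) If two boundaries have opposite signs at some vertex, their sum is a boundary.
(iii) The average of the boundaries of two selfloops at different vertices is a boundary.

An *ideal* is a vector $x\in\{0,\pm1\}^V$ with $\langle\partial a,x\rangle\le0$ for all $a\in A$. Put $x\sqcup y=\operatorname{sgn}(x+y)$. Let $x\sqcap y$ agree with $x$ and $y$ where they coincide and be zero elsewhere. We write $x\sqsubseteq y$ if $x\sqcap y=x$. The set $\mathcal I(\mathcal P)$ of ideals is closed under both operations, and $f:\mathcal I(\mathcal P)\to\mathbf R$ is *bisubmodular* if

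$$f(x)+f(y)\ge f(x\sqcup y)+f(x\sqcap y)\qquad(x,y\in\mathcal I(\mathcal P)).\tag{1.1}$$

Ando, Fujishige and Nemoto [1] minimize linear and box-bisubmodular functions by passing to one ordinary poset $\hat G(\mathcal P)$ with at most $2n$ elements. This doubling has limits. Kolmogorov [12] showed that submodular functions on the doubled ground set can give weaker relaxations than bisubmodular functions. Iwamasa [10] found a bisubmodular function of three variables that is not network representable.

There is another passage to ordinary posets, valid for every $f$. Call an ideal *spanning* if it has no zero component, and let $\mathcal M$ be the set of spanning ideals. The *orthant* of $p\in\mathcal M$ is $\{x\in\mathcal I(\mathcal P)\mid x\sqsubseteq p\}$. It is the lattice of ideals of an ordinary poset on $V$, and $f$ is submodular on it. The orthants cover $\mathcal I(\mathcal P)$, so $|\mathcal M|$ ordinary problems always suffice. How many are really needed?

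A *query* at $p$ reveals the restriction of $f$ to the orthant of $p$. Let $Q(\mathcal P)$ be the least number of adaptive queries with which a deterministic algorithm can find a minimizer and the minimum value of every bisubmodular $f$. Our algorithms use only an optimal primal–dual pair for each queried orthant. Our lower bound allows the whole restriction to be used.

The *independence number* $d$ is the largest size of a set of vertices that have no selfloops and are pairwise nonadjacent. For nonempty $W\subseteq\mathcal M$, consider complete binary decision trees whose nodes ask for the sign of a vertex, and in which every root-to-leaf path is followed by some member of $W$. The largest depth of such a tree is the *Littlestone dimension* $\lambda(W)$ [13]. Put $\lambda(\emptyset)=-1$ and $\lambda=\lambda(\mathcal M)$. If $d=0$, there is only one orthant. For $d\ge1$ we prove

$$\lambda+1\le Q(\mathcal P)=O(\lambda^5\log(\lambda+1)),\tag{1.2}$$

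$$Q(\mathcal P)=O(d^4\log^2(n+1)),\qquad Q(\mathcal P)\le C_d\,\lambda,\tag{1.3}$$

where $C_d$ depends only on $d$. For $d=1$ we have exactly $Q(\mathcal P)=\lambda+1$.

Bisubmodular functions can be minimized in polynomial time ([8], [14]). The closest earlier bound on $Q(\mathcal P)$ comes from cutting planes. A subgradient of the convex extension of $f$ can be read from one orthant, so the method of Jiang [11] gives $Q(\mathcal P)=O(n\log n)$. (See [6] for a strongly polynomial method with the corresponding number of evaluations in the submodular case.) We know of no earlier sublinear bound in terms of $n$ and $d$. For bounded $d$, (1.3) lowers $O(n\log n)$ to the optimal order $\log n$. For $d$ close to $n$ the earlier bound remains better.

Our methods are related to binary search in graphs [5] and to the centerpoints obtained from Brouwer's theorem in [4] and [9]. Those works search for a point. Here we search for any orthant containing an unknown ideal, and there can be exponentially many ideals even when $d=\lambda=1$. For example, take the arcs $u+v$ for all pairs $u\ne v$.

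In Section 2 we extract a sparse linear inequality from a query. In Section 3 we prove a Carathéodory theorem, which gives certificates consisting of $d+1$ orthants. Sections 4 and 5 contain the upper bounds, and Section 6 contains the lower bound.

## 2. The Information Obtained from One Orthant

Let $V_0$ be the set of vertices without selfloops, and let $\mathcal P_0$ be the signed poset induced on $V_0$. Every ideal of $\mathcal P$ restricts to an ideal of $\mathcal P_0$. If $2\sigma v$ is a boundary, where $\sigma=\pm1$, then every spanning ideal has $p_v=-\sigma$.

Conversely, these forced signs extend every spanning ideal of $\mathcal P_0$ to one of $\mathcal P$. Indeed, an arc violated at such a vertex $v$ would have boundary $-\sigma v+\tau u$ with $u\neq v$. Two applications of (ii) show that $\sigma v+\tau u$ and $2\tau u$ are boundaries. Hence $p_u=-\tau$, and the arc is not violated. We therefore identify the spanning ideals of $\mathcal P$ and $\mathcal P_0$.

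A *literal* is a pair $\ell=(v,\sigma)$ with $v\in V_0$ and $\sigma=\pm1$. Its negation is $\bar\ell=(v,-\sigma)$. A vector $x$ *contains* $\ell$ if $x_v=\sigma$. Write $(u,\sigma)\Rightarrow(v,\tau)$ if the two literals are equal or $\sigma u-\tau v$ is a boundary.

By Theorems 2.1 and 2.3 of [1], $\Rightarrow$ is a partial order, namely $\hat G(\mathcal P_0)$. The ideals of $\mathcal P_0$ are the sets of literals that are closed under $\Rightarrow$ and contain no literal together with its negation. Note that $\ell\Rightarrow\ell'$ is equivalent to $\bar\ell'\Rightarrow\bar\ell$, and that $\ell\Rightarrow\bar\ell$ never holds. Let $h$ be the largest size of a chain of literals.

**Lemma 2.1**: *The following hold in $\mathcal P_0$.*

(a) *If a real vector $\xi$ satisfies $\langle\partial a,\xi\rangle\le0$ for all arcs $a$, then $\operatorname{sgn}\xi$ is an ideal. In particular, if $x$ and $y$ are ideals, so is $x\circ y=\operatorname{sgn}(2x+y)$, which equals $x$ where $x$ is nonzero and $y$ elsewhere.*

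(b) *Let $L$ be a set of literals with no members $\ell,\ell'$ such that $\ell\Rightarrow\bar\ell'$. Then the literals implied by $L$ form an ideal $I(L)$, and $L$ is contained in a spanning ideal.*

(c) *If an antichain of literals is contained in one ideal and its negations are contained in another, then it has at most $d$ members.*

(d) *We have $d\le\lambda\le\log_2|\mathcal M|\le d\log_2(n+1)$ and $\lfloor\log_2(h+1)\rfloor\le\lambda$.*

(Proof) Each constraint has the form $\sigma\xi_u\le\tau\xi_v$, and taking signs preserves it. This proves (a).

If $\ell\Rightarrow m$ and $\ell'\Rightarrow\bar m$, then $\ell\Rightarrow\bar\ell'$. Hence $I(L)$ is an ideal, and in particular so is $I(\ell)$ for each single literal. Composing $I(L)$ with all the ideals $I((v,+1))$ by means of $\circ$ gives a spanning ideal. This proves (b).

An arc between the vertices of $\ell$ and $\ell'$ forbids one of their four sign combinations. In (c) the combinations $\{\ell,\ell'\}$ and $\{\bar\ell,\bar\ell'\}$ occur, and forbidding either of the other two would make the literals comparable. So the vertices are pairwise nonadjacent.

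For (d), every choice of signs on an independent set extends to a spanning ideal by (b), so $d\le\lambda$. The inequality $2^\lambda\le|\mathcal M|$ is clear. Fix $o\in\mathcal M$. Any $q\in\mathcal M$ equals $I(L)\circ o$, where $L$ consists of the strongest literals among those in $q$ but not in $o$. By (c) we have $|L|\le d$, so $|\mathcal M|\le(n+1)^d$. Finally, on a chain $\ell_1\Rightarrow\cdots\Rightarrow\ell_h$ all $h+1$ patterns $\{\bar\ell_1,\dots,\bar\ell_k,\ell_{k+1},\dots,\ell_h\}$ extend to spanning ideals, again by (b). Binary search on $k$ gives a tree of depth $\lfloor\log_2(h+1)\rfloor$. □

Let $\mu(p)$ be the minimum of $f$ over the orthant of $p$. A real vector $z$ is *conformal* to $p$ if $p_vz_v\ge0$ for all $v$.

**Lemma 2.2**: *A query at $p$ yields a vector $z$ conformal to $p$, with at most $d$ nonzero components, all in $V_0$, such that*

$$f(x)\ge\mu(p)+\langle z,x\rangle\qquad(x\in\mathcal I(\mathcal P)).\tag{2.1}$$

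(Proof) By reversing signs at vertices and adding a constant, assume $p=\mathbf 1$ and $f(0)=0$. Edmonds' min–max theorem for submodular functions on distributive lattices (see [7]) gives an optimal dual solution $b\in\mathbf R^V$. It satisfies $\langle b,y\rangle\le f(y)$ on the orthant, $\langle b,p\rangle=f(p)$, and $\sum_v\min\{b_v,0\}=\mu(p)$.

For any ideal $x$, both $x\sqcap p$ and $x\sqcup p$ lie in the orthant, and their sum is $x+p$. Hence (1.1) gives the standard inequality $f(x)\ge\langle b,x\rangle$. Since $x\le\mathbf 1$, (2.1) holds with $z_v=\max\{b_v,0\}$.

It remains to reduce the support. If $v\notin V_0$, then $x_v\ge0$ for all ideals, and we set $z_v=0$. Suppose that two vertices $u,v$ in the support are adjacent. The boundary $u+v$ is impossible because $\mathbf 1$ is an ideal. If $u-v$ is a boundary, add $z_v$ to $z_u$ and set $z_v=0$. If $-u-v$ is a boundary, subtract $\min\{z_u,z_v\}$ from both components. Each step keeps $z\ge0$, shrinks the support, and increases $\langle z,x\rangle$ for no ideal $x$. At the end the support is independent. □

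We call $z$ the *cut* obtained at $p$. A query is *successful* if its orthant contains a minimizer. Our algorithms return the best ideal they have seen, so it suffices to make one successful query. Fix a minimizer $x^*$. By (2.1), every unsuccessful query gives

$$\langle z,x^*\rangle<0.\tag{2.2}$$

Cuts involve only $V_0$. In Sections 3–5 we therefore work in $\mathcal P_0$, write $V$ for $V_0$, restrict $x^*$ to this set, and assume $d\ge1$. We also fix $o\in\mathcal M$ and put $p^*=x^*\circ o$.

## 3. A Carathéodory Theorem for Signed Posets

**Theorem 3.1**: *For each $p\in\mathcal M$ let $z^p$ be conformal to $p$. Then some convex combination $\bar z$ of at most $d+1$ of these vectors satisfies $\langle\bar z,x\rangle\ge0$ for every ideal $x$.*

(Proof) Let $e$ be the sum of the ideals $I(\ell)$ over all literals $\ell$. If $\partial a=\sigma u+\tau v$, then $(v,\tau)\Rightarrow(u,-\sigma)$, so $I((u,-\sigma))$ does not contain $(v,\tau)$. Hence $\langle\partial a,e\rangle\le-1$ for every arc $a$. For $R>0$ define the compact convex set

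$$\Omega=\{\xi\in\mathbf R^V\mid\|\xi-3e\|_\infty\le R,\ \langle\partial a,\xi\rangle\le-3\ \ (a\in A)\}.\tag{3.1}$$

It contains $3e+Rx$ for every ideal $x$.

Let $\xi\in\Omega$ and $\theta\in[-1,1]$. By Lemma 2.1(a), $p(\xi,\theta)=\operatorname{sgn}(\xi+\theta\mathbf 1)$ is a spanning ideal for all but finitely many $\theta$. The vertices with $|\xi_v|\le1$ are pairwise nonadjacent by (3.1). Thus at most $d+1$ spanning ideals occur as $\theta$ varies, and

$$\bar z(\xi)=\frac12\int_{-1}^1z^{p(\xi,\theta)}\,d\theta\tag{3.2}$$

is a convex combination of at most $d+1$ of the given vectors. It is continuous in $\xi$ by dominated convergence. Put $\Gamma=\max_p\|z^p\|_1$. Conformality gives $\langle z^{p(\xi,\theta)},\xi+\theta\mathbf 1\rangle\ge0$, and hence $\langle\bar z(\xi),\xi\rangle\ge-\Gamma$.

Map $\xi$ to the Euclidean projection of $\xi-\bar z(\xi)$ onto $\Omega$. By Brouwer's theorem this map has a fixed point $\xi$. At that point $\langle\bar z(\xi),\eta-\xi\rangle\ge0$ for all $\eta\in\Omega$. Taking $\eta=3e+Rx$, we obtain

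$$\langle\bar z(\xi),x\rangle\ge-\Gamma(1+3\|e\|_\infty)/R\tag{3.3}$$

for every ideal $x$. The convex combinations of at most $d+1$ of the vectors $z^p$ form a compact set. Letting $R\to\infty$ along a subsequence completes the proof. □

The number $d+1$ cannot be lowered. If there are no arcs, take $z^{\mathbf 1}=\mathbf 1$, and for every other $p$ take the negative unit vector at some vertex with $p_v=-1$. All $d+1$ distinct vectors are then needed.

Apply Theorem 3.1 to the cuts of $f$. If $\bar z=\sum_i\theta_iz^{p_i}$, then (2.1) gives

$$f(x)\ge\sum_i\theta_i\mu(p_i)+\langle\bar z,x\rangle\ge\min_i\mu(p_i).\tag{3.4}$$

So *the minimum of $f$ is always certified by at most $d+1$ orthants*. Checking the condition on $\bar z$ is exactly the minimum-weight ideal problem of [1], and takes one minimum cut.

Theorem 3.1 also provides good queries. The next lemma is a centerpoint theorem in the spirit of [9]. Its additional feature is that the centerpoint can be kept away from rare literals.

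**Lemma 3.2**: *Let $x$ be a random ideal. Let $F$ be a set of literals, each contained in $x$ with probability at most $1/(d+1)$, and suppose that some spanning ideal avoids $F$. Then there is $p\in\mathcal M$ avoiding $F$ such that every $z$ conformal to $p$ satisfies*

$$\Pr[\langle z,x\rangle\ge0]\ge1/(d+1).\tag{3.5}$$

(Proof) Suppose not. For each $p$ avoiding $F$, choose a conformal $z^p$ violating (3.5), and call it of the first kind. For any other $p$, choose a literal $(v,\sigma)\in F$ contained in $p$, and let $z^p$ be $\sigma$ times the unit vector at $v$.

Take $\bar z$ from Theorem 3.1, omitting zero coefficients. It uses a vector of the first kind, since otherwise its inner product with a spanning ideal avoiding $F$ would be $-1$. By the union bound, there is an outcome $x$ for which every vector of the first kind in the combination has negative inner product with $x$, and every other one has nonpositive inner product. Then $\langle\bar z,x\rangle<0$, a contradiction. □

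## 4. The Upper Bound for General Signed Posets

A *$(T,\zeta)$-halving procedure*, where $\zeta\ge1$, takes a probability distribution $\rho$ on $\mathcal M$ and makes at most $T$ queries. It returns a set $Z$ of at most $\zeta$ vertices and a set $B\subseteq\mathcal M$ with $\rho(B)\ge1/2$. Unless one of its queries was successful, every $q\in B$ must differ from $p^*$ somewhere on $Z$.

For nonempty $W\subseteq\mathcal M$, call a literal *full* if the members of $W$ containing it have Littlestone dimension $\lambda(W)$. If $\ell$ and $\ell'$ were full and $\ell\Rightarrow\bar\ell'$, then $\bar\ell$ would be full as well. This would give a tree of depth $\lambda(W)+1$ for $W$. By Lemma 2.1(b), some $c(W)\in\mathcal M$ therefore contains all full literals. For every $v$, the set

$$W_v=\{q\in W\mid q_v\ne c(W)_v\}\quad\text{satisfies}\quad\lambda(W_v)<\lambda(W).\tag{4.1}$$

The vector $c(W)$ is the prediction of Littlestone's standard optimal algorithm [13]. The weighted list in the next proof follows the use of that algorithm as a family of experts in [2].

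**Lemma 4.1**: *If there is a $(T,\zeta)$-halving procedure, then*

$$Q(\mathcal P)\le T\left(1+\min\{\log_2|\mathcal M|,\ \lambda\log_{4/3}(2\zeta)\}\right).\tag{4.2}$$

*If $d=1$, then $Q(\mathcal P)\le\lambda+1$.*

(Proof) For the first term of the minimum, begin with $\mathcal M$. Repeatedly run the procedure with the uniform distribution on the remaining spanning ideals, and discard $B$. Nothing remains after at most $1+\log_2|\mathcal M|$ rounds. Since $p^*$ has been discarded, some query was successful.

For the second term, keep a list of nonempty subsets $W\subseteq\mathcal M$, where $W$ has weight $(2\zeta)^{\lambda(W)}$. Initially the list consists of $\mathcal M$ alone. Let $\rho$ be the distribution of $c(W)$ when $W$ is drawn from the list in proportion to its weight. Run the procedure, and replace each $W$ with $c(W)\in B$ by the nonempty sets among $W_v$ $(v\in Z)$.

By (4.1), the replacements have at most half the weight of $W$. So each round multiplies the total weight by at most $3/4$, and the list is empty after at most $1+\lambda\log_{4/3}(2\zeta)$ rounds. As long as no query is successful, some set in the list contains $p^*$. Hence some query was successful.

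Finally, let $d=1$ and begin with $W=\mathcal M$. Query $c(W)$. If the cut is zero, the query is successful by (2.2). Otherwise it has a single nonzero component $v$, and we replace $W$ by $W_v$. By (2.2), an unsuccessful query keeps $p^*$ in $W$. By (4.1), $W$ is empty after at most $\lambda+1$ steps. □

**Lemma 4.2**: *There is a $(T,dT)$-halving procedure with*

$$T=2(d+1)\bigl(1+2d(d+1)\ln(h+1)\bigr).\tag{4.3}$$

(Proof) Put $\delta=1/(2(d+1))$. Let $F$ be the set of literals that are contained in a $\rho$-random spanning ideal with probability at most $\delta$. Since $\delta<1/2$, the negations of any two members of $F$ lie in a common spanning ideal. By Lemma 2.1(b), some spanning ideal avoids $F$.

For $q\in\mathcal M$ define

$$L_q=\{\ell\mid q\text{ contains }\ell,\ \bar\ell\notin F\},\qquad\mathcal X_q=\{I(L)\mid L\subseteq L_q\}.\tag{4.4}$$

Consider an antichain in $L_q$. By Lemma 2.1(c), a spanning ideal contains the negations of at most $d$ of its members. Each such negation has probability greater than $\delta$, so the antichain has fewer than $d/\delta$ members. By Dilworth's theorem, $L_q$ is a union of fewer than $d/\delta$ chains. The ideal $I(L)$ is determined by the strongest member of $L$, if any, in each chain. Therefore

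$$|\mathcal X_q|\le(h+1)^{2d(d+1)}.\tag{4.5}$$

Call an ideal $x$ *alive* if $\langle z,x\rangle<0$ for every cut $z$ obtained so far in this run. Call $q$ *active* if $\mathcal X_q$ has an alive member. While the active set has probability greater than $1/2$, do the following.

Define a random ideal $x$ by drawing $q$ from $\rho$ conditioned on being active, and then drawing $x$ uniformly from the alive members of $\mathcal X_q$. Since $x\sqsubseteq q$, each literal of $F$ occurs in $x$ with probability at most $2\delta=1/(d+1)$. Query the spanning ideal given by Lemma 3.2.

Let $\kappa_q$ be the fraction of the alive members of $\mathcal X_q$ that this query eliminates, with $\kappa_q=0$ for inactive $q$. By (3.5),

$$\sum_q\rho(q)\kappa_q\ge\frac1{2(d+1)}.\tag{4.6}$$

For fixed $q$, the sum of $\kappa_q$ over the whole run is at most $\sum_{k=1}^{|\mathcal X_q|}1/k\le1+\ln|\mathcal X_q|$. Together with (4.5) and (4.6), this bounds the number of queries by (4.3).

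Return the final inactive set as $B$, and the union of the supports of the cuts as $Z$. Suppose that no query was successful and that $q$ agrees with $p^*$ on $Z$. We show that $q$ is active.

Let $x\in\mathcal X_q$ be generated by the literals of $x^*$ that belong to $L_q$. Then $x\sqsubseteq x^*$. Let $z$ be a cut obtained at $p$, and suppose $z_vx^*_v<0$. The literal $\ell=(v,x_v^*)$ is contained in $p^*$, and hence in $q$. Its negation is contained in $p$, which avoids $F$. Thus $\ell\in L_q$ and $x_v=x_v^*$. It follows that $\langle z,x\rangle\le\langle z,x^*\rangle<0$. So $x$ is alive and $q\notin B$. □

Lemmas 4.1, 4.2 and 2.1(d) give the following.

**Theorem 4.3**: *Every signed poset with $d\ge1$ satisfies*

$$Q(\mathcal P)=O\bigl(d^3\log(h+1)\log|\mathcal M|\bigr)=O\bigl(d^4\log^2(n+1)\bigr)\tag{4.7}$$

*and $Q(\mathcal P)=O(\lambda^5\log(\lambda+1))$. If $d=1$, then $Q(\mathcal P)\le\lambda+1$.*

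## 5. The Upper Bound for Fixed Independence Number

We now remove the dependence of the halving procedure on $h$. The reason this is possible is the following observation.

$$\text{If }x\sqcup y\sqsubseteq p\text{ and }z\text{ is conformal to }p,\text{ then }\langle z,x\rangle+\langle z,y\rangle\ge0.\tag{5.1}$$

Indeed, $x+y$ is then conformal to $p$. We shall construct a bounded set of queries that eliminates one member of some pair in every sufficiently large random sample of candidates.

Reverse signs so that $o=-\mathbf 1$. Write $u\preceq v$ if $(v,+1)\Rightarrow(u,+1)$. Every ideal is nonincreasing along $\preceq$. By Lemma 2.1(c), an antichain on which some ideal equals $1$ has at most $d$ vertices.

Given ideals $x^1,\dots,x^K$ and distinct indices $i,j$, say that $i$ *blocks* $j$ if there is a vertex $v$ with $x_v^i=1$ and $x_v^j=0$ such that one of the following holds:

(1) $x_v^k\le0$ for all $k\ne i$;
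(2) some vertex $t$ has $x_t^i=-1$ and $x_t^k=x_v^k$ for all $k\ne i$.

**Lemma 5.1**: *There is a number $K$, depending only on $d$, such that any sequence of $K$ ideals has two distinct indices neither of which blocks the other.*

(Proof) Suppose that every pair is blocked, and choose a direction, a kind ((1) or (2)) and a vertex $v$ for each pair. Apply Ramsey's theorem first to pairs, colored by direction and kind. Then apply it to triples, colored by the value of each of the three ideals at the vertex chosen for the other two.

If $K$ is large enough, this leaves $m=4d+5$ indices, which we rename $1,\dots,m$, reversing their order if necessary. For all $i<j$, the index $i$ now blocks $j$, always in the same kind. The *trace* $(x^1_v,\dots,x^m_v)$ of the chosen vertex is

$$r_{ij}=(\alpha,\dots,\alpha,\ \varepsilon,\ \beta,\dots,\beta,\ 0,\ \gamma,\dots,\gamma).\tag{5.2}$$

Here $\varepsilon=1$ is in position $i$, the zero is in position $j$, and $\alpha,\beta,\gamma$ do not depend on $i,j$. In kind (2), the vectors (5.2) with $\varepsilon=-1$ are traces of vertices too.

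Call two vectors *linked* if they are comparable componentwise or have a nonpositive sum. No boundary has the form $-u-v$, because $-\mathbf 1$ is an ideal. So equal or adjacent vertices have linked traces, and among any $d+1$ traces two are linked.

Consider pairs $(i,j)$ and $(i',j')$ of even indices in one of the following positions:

$$\text{(I) } i=i'<j<j',\quad\text{(II) } i<i'<j=j',\quad\text{(III) } i<j<i'<j',\quad\text{(IV) } i<i'<j<j'.$$

For each position there are $d+1$ pairs any two of which are in that position. Odd indices occur before, between and after the even ones. Hence the set of *columns* $(r_{ij}(k),r_{i'j'}(k))$ depends only on the position and on $\varepsilon$. It follows that $r_{ij}$ and $r_{i'j'}$ are linked in each of the four positions, for each available $\varepsilon$.

Suppose first that $\alpha,\beta,\gamma\le0$, and take $\varepsilon=1$. Position (II) has the columns $(1,\alpha)$ and $(\beta,1)$. The vectors are incomparable, so their sum is nonpositive and $\alpha=\beta=-1$. Position (III) has the columns $(1,\alpha)$ and $(\gamma,1)$, so likewise $\gamma=-1$. Position (I) then has the columns $(1,1)$, $(0,-1)$ and $(-1,0)$. These vectors are not linked, a contradiction.

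Suppose next that one of $\alpha,\beta,\gamma$ equals $1$. Then the kind is (2), and both values of $\varepsilon$ are available. Positions (II) and (IV) have the columns $(\alpha,\alpha)$, $(\beta,\beta)$ and $(\gamma,\gamma)$, so in these positions the vectors must be comparable. The columns $(\varepsilon,\alpha)$ and $(\beta,\varepsilon)$ of (II) force $\varepsilon\in\{\alpha,\beta\}$. As this holds for both signs, $\alpha=-\beta\ne0$. But (IV) has the columns $(\beta,\alpha)=(\beta,-\beta)$ and $(0,\beta)$, which make the vectors incomparable. This is again a contradiction. □

**Lemma 5.2**: *There is a $(T,\zeta)$-halving procedure in which $T$ and $\zeta$ depend only on $d$.*

(Proof) Take $K$ from Lemma 5.1, and put $\delta=1/(7dK^2)$ and $\omega(v)=\rho\{q\mid q_v=1\}$. Call $v$ *heavy* if $\omega(v)>\delta$ and *light* otherwise. On an antichain the values of $\omega$ sum to at most $d$. By Dilworth's theorem, the heavy vertices can be partitioned into fewer than $d/\delta$ chains.

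Divide each chain into *cells* according to the value of $\lfloor\omega(v)/\delta^2\rfloor$. Since $\omega$ is nonincreasing, the cells are intervals of the chain. A $\rho$-random spanning ideal is nonconstant on a given cell with probability less than $\delta^2$. For heavy $v$, let $t(v)$ be the top of its cell, and let $U$ be the set of all these tops. Then $|U|\le2d/\delta^3$.

Query all the spanning ideals

$$I((t_1,+1))\circ\cdots\circ I((t_k,+1))\circ o\qquad(0\le k\le d,\ \ t_1,\dots,t_k\in U).\tag{5.3}$$

There are at most $(|U|+1)^d$ of them. They have the following property.

($*$) Let $y$ be an ideal such that every $v$ with $y_v=1$ is heavy and satisfies $y_{t(v)}\ge0$. Then $y\sqsubseteq p$ for some queried $p$.

To see this, take the maximal vertices $v_1,\dots,v_k$ at which $y$ equals $1$. Then $k\le d$, and we put $t_i=t(v_i)$. If $I((t_i,+1))$ contained the negation of a literal of $y$, then $y_{t_i}=-1$, contrary to the assumption. Every positive literal of $y$ belongs to some $I((t_i,+1))$, and every negative literal belongs to $o$. Hence (5.3) contains $y$.

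Let $Z$ consist of $U$ and the supports of all the cuts. Call $q\in\mathcal M$ *plausible* if it has a *witness*, that is, an ideal $x\sqsubseteq q$ such that

$$\langle z,x\rangle<0\ \text{ for every cut }z,\qquad x_t=1\ \text{ whenever }t\in U\text{ and }q_t=1.\tag{5.4}$$

Let $B$ be the set of implausible spanning ideals. Suppose that no query is successful and that $q$ agrees with $p^*$ on $Z$. Then $x^*\sqcap q$ agrees with $x^*$ on $Z$. Since $p_t^*=1$ implies $x_t^*=1$, it is a witness for $q$. So it only remains to prove $\rho(B)\ge1/2$.

Suppose, to the contrary, that the plausible set has probability greater than $1/2$. Fix a witness for each of its members. Draw $q^1,\dots,q^K$ independently from $\rho$ conditioned on this set, and let $x^1,\dots,x^K$ be their witnesses. We claim that the following can be arranged for all $i\ne k$.

(G1) There is no light vertex $v$ with $x_v^i=q_v^k=1$.
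(G2) There is no cell on which both $x^i$ and $q^k$ are nonconstant.

Condition on $q^i$. The set of light vertices with $x_v^i=1$ has at most $d$ minimal elements, and if (G1) fails, it fails at one of them. This has probability at most $2d\delta$. The ideal $x^i$ is nonconstant on at most two cells of each chain. So (G2) fails with probability at most $2(2d/\delta)\delta^2=4d\delta$. Since $6d\delta K^2<1$, the claim follows.

Fix such a sample, take two distinct indices $i,j$, and put $y=x^i\sqcup x^j$. By (5.1) and (5.4), $y$ lies in no queried orthant. By ($*$), there is a vertex $v$ with $y_v=1$ that is either light or satisfies $y_{t(v)}=-1$. Exchanging $i$ and $j$ if necessary, assume $x_v^i=1$ and $x_v^j\ge0$.

If $v$ is light, then (G1) and $x^k\sqsubseteq q^k$ give $x_v^k\le0$ for all $k\ne i$. In particular $x_v^j=0$, so $i$ blocks $j$ in kind (1).

If $v$ is heavy, put $t=t(v)$. Since $y_t=-1$, we have $x_t^i\le0$ and $x_t^j\le0$. Now $q_v^i=1$, while $q_t^i=-1$ by (5.4). Thus $q^i$ is nonconstant on the cell of $v$. By (G2), every $x^k$ with $k\ne i$ is constant on that cell. In particular $x_v^j=x_t^j=0$, and hence $x_t^i=-1$. So $i$ blocks $j$ in kind (2).

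Every pair is therefore blocked, contrary to Lemma 5.1. □

**Theorem 5.3**: *For each $d\ge1$ there is a constant $C_d$ such that $Q(\mathcal P)\le C_d\lambda$ for all signed posets with independence number $d$. For fixed $d$, a bisubmodular function on $\mathcal I(\mathcal P)$ can be minimized by $O(\log(n+1))$ submodular minimizations on ordinary posets, each returning an optimal primal–dual pair, and polynomially many further arithmetic operations.*

(Proof) The first assertion follows from Lemmas 4.1 and 5.2.

For the second, use the first strategy in the proof of Lemma 4.1. The proof of Lemma 2.1(d) lists the at most $(n+1)^d$ spanning ideals in polynomial time. The chains, cells and queries of Lemma 5.2, and the cuts of Lemma 2.2, are then also computable in polynomial time. Conditions (5.4) involve only $Z$. So we can test plausibility by trying the at most $3^\zeta$ ideals generated by literals of $q$ on $Z$. □

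## 6. The Lower Bound

We return to an arbitrary signed poset, possibly with selfloops. We build functions in layers of decreasing scale, so that a query sees nothing beyond its first wrong sign. Layering of this kind is used for submodular functions in [3].

Let $|x|$ be the number of nonzero components of $x$. For a literal $\ell=(v,\sigma)$ and a function $g$ on $\{0,\pm1\}^V$, define

$$(\Phi_\ell g)(x)=\begin{cases}g(x)/(4n+2)&\text{if }x_v=\sigma,\\ |x|&\text{if }x_v=0,\\ 2n+1&\text{if }x_v=-\sigma.\end{cases}\tag{6.1}$$

**Lemma 6.1**: *If $g$ is bisubmodular and $|g|\le2n+1$, then the same holds for $\Phi_\ell g$.*

(Proof) The bound is clear, and the values in the first line of (6.1) lie in $[-1/2,1/2]$. We check (1.1) for $x$ and $y$.

If $x_v=y_v$, all four values come from the same line of (6.1), and each line is bisubmodular. If $x_v=-y_v\ne0$, the left side is at least $2n+1/2$ and the right side is at most $2n$.

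Finally, let $x_v\ne0=y_v$. If $y\sqsubseteq x$, equality holds. Otherwise the value at $y$ exceeds the value at $x\sqcap y$ by at least $1$, while the values at $x$ and $x\sqcup y$ differ by at most $1$. □

**Theorem 6.2**: *Every signed poset satisfies $Q(\mathcal P)\ge\lambda+1$.*

(Proof) Fix a decision tree of depth $\lambda$ for $\mathcal M$. For a root-to-leaf path with literals $\ell_1,\dots,\ell_\lambda$ and a constant function $c\in\{-1,-2\}$, let $f$ be the restriction to $\mathcal I(\mathcal P)$ of

$$\Phi_{\ell_1}\Phi_{\ell_2}\cdots\Phi_{\ell_\lambda}c.\tag{6.2}$$

It is bisubmodular by Lemma 6.1. If $x$ misses one of $\ell_1,\dots,\ell_k$, then $f(x)$ is nonnegative and is determined by these $k$ literals. Some spanning ideal contains all $\lambda$ literals, so the minimum of $f$ is $c\,(4n+2)^{-\lambda}$.

An adversary chooses the path during the run. When the $k$th query $p$ is made, it takes as $\ell_k$ the branch at the current node that is not contained in $p$. No ideal in the orthant of $p$ contains $\ell_k$. Hence the whole answer is determined by $\ell_1,\dots,\ell_k$. After $\lambda$ queries both values of $c$ are still possible, so the minimum value is unknown. □

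The same adversary forces $\lambda$ queries if only a minimizer is required, because the two choices of $\ell_\lambda$ give disjoint sets of minimizers.

Theorems 4.3, 5.3 and 6.2 prove (1.2) and (1.3), and show that $Q(\mathcal P)=\lambda+1$ when $d=1$. A disjoint union of $d$ ordinary chains of nearly equal sizes has independence number $d$. Binary search in each chain gives $\lambda\ge d\lfloor\log_2(\lfloor n/d\rfloor+1)\rfloor$. For each fixed $d\ge1$, the largest value of $Q(\mathcal P)$ over signed posets with $n$ vertices and independence number $d$ is therefore $\Theta(\log n)$.

The constant $C_d$ comes from Ramsey's theorem and is very large. We do not know whether $Q(\mathcal P)=O(\lambda)$ holds with an absolute constant, or whether (4.7) can be attained in time polynomial in both $n$ and $d$.
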